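# Limited Price Experimentation with Limited Inventory: Tight Regret for Every Number of Price Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller faces one of finitely many demand functions for $n$ periods and may change price at most $m$ times. With unlimited inventory, the optimal regret is known to be $\Theta(\log^{(m)}n)$. We remove the assumption of unlimited inventory and determine the optimal regret up to constants that depend on neither $n$ nor $m$. The answer depends on the number of hypotheses under which revenue-maximizing demand strictly exceeds the stock. For fixed $m$, the regret is $\Theta(\log^{(m)}n)$ if there is no such hypothesis, $\Theta(n^{1/(m+2)})$ if there is one, and $\Theta(n^{1/(m+1)})$ if there are more. Bounded regret takes $\log^*n-O(1)$ price changes in the first case and $\Theta(\log^2 n)$ in the other two. For ample inventory we also sharpen the known order to $C^*\log^{(m)}n+O(1)$ under a no-tie condition, with $C^*$ explicit.

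## 1 Introduction

Sales data let a retailer learn demand while a product is on offer. Acting on the data requires price changes, and many retailers permit only a few of them. In settings such as fashion and flash sales, the stock is also fixed before selling begins. The same few price changes must then serve two purposes: identifying demand, and keeping sales in step with the remaining stock.

Simchi-Levi, Wang and Weinstein (2014), hereafter SWW, study this problem with a finite set of demand hypotheses. Their main theorem assumes unlimited inventory and shows that $m$ price changes give regret $O(\log^{(m)}n)$, the $m$-fold iterated logarithm. When revenue-maximizing demand can equal or exceed the stock, their bound is $O(\sqrt n)$ for every $m$. They leave open whether further price changes help.

Our main result extends their characterization to limited inventory and to all pairs $(n,m)$. Define

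$$L_0=n,\qquad L_{j+1}=\max\{1,\log L_j\},\qquad \Psi_d(n)=d\,(n^{1/d}-1)-\log n .$$

Thus $L_m$ is $\log^{(m)}n$ truncated at one. Let $b$ be the number of hypotheses under which revenue-maximizing demand strictly exceeds the stock. Under the assumptions of §3, the optimal regret $\Delta^*(n,m)$ satisfies

$$1+\Delta^*(n,m)\ \asymp\ \begin{cases}L_m, & b=0,\\ 1+\Psi_{m+2}(n), & b=1,\\ 1+\Psi_{m+1}(n), & b\ge2,\end{cases}\tag{1}$$

uniformly in $n$ and $m$ (Theorems 1 and 3). The benchmark is a clairvoyant who knows demand and changes price freely. The lower bounds allow the seller to time her changes adaptively.

Three consequences follow. First, the iterated logarithm survives down to the point where stock exactly equals expected demand, and it fails below that point. Second, under scarcity every additional change improves the exponent. The bound $\sqrt n$ is tight only when $m=1$ and $b\ge2$. Third, scarcity raises the number of changes needed for bounded regret from about $\log^*n$ to order $\log^2n$.

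We also strengthen the theorem of SWW in its original setting. Theorem 2 identifies the exact coefficient of $L_m$. Barring a tie between divergences, it determines the regret to within an additive constant.

We discuss earlier work in §2 and set up the model in §3. Sufficient inventory is treated in §4 and scarce inventory in §5, followed by an example in §6. The appendix proves the lemmas and Theorem 2.

## 2 Related Literature

Harrison et al. (2012) obtain bounded regret with two hypotheses and unrestricted price changes. The work closest to ours is SWW and its published successor, Cheung et al. (2017), which together establish the order $\log^{(m)}n$ without an inventory constraint. We borrow their exponentially growing learning phases. Our Lemma 2 is a form of their phase-by-phase lower bound, with constants free of $m$. To our recollection, Cheung et al. also show that $O(\log^*n)$ changes suffice for bounded regret with unlimited stock, and we claim no novelty for that fact.

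With known demand and limited inventory, Gallego and van Ryzin (1994) show that a fixed price loses $O(\sqrt n)$. Jasin (2014) reduces the loss to $O(\log n)$ by re-solving the fluid problem, and shows that infrequent updates suffice; see also Chen et al. (2016). The geometric update schedule in §5 comes from this line of work. Wang and Wang (2020) prove that re-solving in every period is within $O(1)$ of the optimal policy, except in the boundary case where stock equals revenue-maximizing demand. Our Lemma 3 extends their comparison to a two-sided estimate for every policy, using one-step accounting in the spirit of Vera et al. (2021). This estimate leads to matching bounds for every budget of price changes, including the $\log^2n$ threshold.

Simchi-Levi, Xu and Zhao (2019) combine learning, resource constraints and limited switches. Perakis and Singhvi (2024) learn nonparametric demand with few price changes. Both papers treat infinite demand classes, with worst-case rates of order $\sqrt n$ or more, so their results do not give (1).

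Three further ingredients are standard. Shading the sales rate to avoid a stockout is used, for example, by Simchi-Levi, Xu and Zhao (2019). Re-solving at a trigger time appears in Reiman and Wang (2008). The stopping rule behind Theorem 2 is a classical sequential test (Chernoff 1959, Baum and Veeravalli 1994), and Garivier et al. (2016) use such tests to obtain sharp constants for explore-then-commit bandit policies.

## 3 Problem Formulation and Assumptions

We use the model of SWW, indexing periods by the time remaining, $t=n,\dots,1$. The initial stock is $\lceil\sigma n\rceil$ for a fixed $\sigma>0$, and $S_t$ is the stock at the start of period $t$. In each period a customer arrives with probability $y\in(0,1]$. Under hypothesis $i\in\{1,\dots,k\}$, where $k\ge2$, the customer buys at price $p\in\mathcal P\subseteq[0,\infty)$ with probability $\varphi_i(p)$. The seller observes arrivals and purchases. The basic model of SWW is the case $y=1$, $\sigma>1$.

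Write $\mu_i=y\varphi_i$. The seller may also post a shut-off price $p_\infty$, which yields no sales and no revenue. A stockout ends sales and does not count as a price change. By convention, the posted price stays fixed after a stockout. A *phase* is a maximal run of periods with one posted price.

Under hypothesis $i$, the sales rate in period $t$ is $x_t=\mu_i(p_t)\mathbf 1\{S_t>0\}$. We realize the process with independent uniform variables $U_t$. A customer arrives if $U_t\le y$, and the sale indicator is $D_t=\mathbf 1\{U_t\le x_t\}$.

### 3.1 Bayesian Regret

Let $R_i^\pi$ be the expected revenue of policy $\pi$ under hypothesis $i$. Let $\tilde R_i$ be its supremum over all policies, with no limit on price changes. For a prior $q$ with positive components, put

$$\Delta_i^\pi=\tilde R_i-R_i^\pi\ge0,\qquad \Delta^\pi=\sum_i q_i\Delta_i^\pi,\qquad \Delta^*(n,m)=\inf_\pi\Delta^\pi .$$

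The infimum is over policies with at most $m\ge1$ price changes. A randomized policy is a mixture of deterministic ones, so lower bounds need only cover deterministic policies.

### 3.2 Assumptions

**(A1)** Each function $p\mu_i(p)$ attains its maximum $r_i^*$ at a price $p_i^*$.

Let $x_i^*=\mu_i(p_i^*)$. We call hypothesis $i$ *slack* if $x_i^*<\sigma$, *critical* if $x_i^*=\sigma$, and *binding* if $x_i^*>\sigma$. The number of binding hypotheses is $b$.

**(A2)** If $i$ is not slack, then $p\mu_i(p)=r_i(\mu_i(p))$ for a concave function $r_i:[0,\bar x_i]\to[0,r_i^*]$ with $r_i(0)=0$. The set $\mu_i(\mathcal P)$ contains a neighborhood of $\sigma$ on which $r_i$ is $C^4$ and $r_i''<0$. Writing $p_i(x)=r_i(x)/x$ for the price that produces rate $x$, every $\varphi_j$ is continuous at $p_i(\sigma)$.

This is the concavity assumption that SWW use for limited inventory, with local smoothness and curvature added. It is vacuous when inventory is unlimited.

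The *fluid price* $p_i^D$ is $p_i^*$ if $i$ is slack and $p_i(\sigma)$ otherwise. A price $p$ is *discriminative* if $\varphi_1(p),\dots,\varphi_k(p)$ are distinct.

**(A3)** Every fluid price is discriminative.

We assume (A1)–(A3) throughout. With unlimited inventory they reduce to the hypotheses of Theorem 2 of SWW. Some statements in §4 also use the hypothesis of the lower bound quoted there.

**(A4)** $\mathcal P$ is a compact interval, each $\varphi_i$ is continuous with values in $(0,1)$, and no price maximizes $p\mu_i(p)$ for all $i$.

For non-slack $i$, let $N_i=\{p_i(x):|x-\sigma|\le2\eta\}$. We fix $\eta>0$ so small that:

- the interval $[\sigma-4\eta,\sigma+4\eta]$ lies inside each neighborhood in (A2), and below $x_i^*$ for each binding $i$;
- the differences $|\varphi_j-\varphi_l|$, $j\ne l$, are bounded away from zero on each $N_i$;
- the sets $N_i$ are disjoint.

The last requirement can be met because a common fluid price of two non-slack hypotheses would not be discriminative. Let $\mathcal P_0$ consist of the fluid prices and the sets $N_i$.

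Positive constants $c,C$ may change from line to line. They depend on $\mathcal P,\varphi,y,\sigma,q$, but never on $n$, $m$ or the policy. Our bounds are trivial for bounded $n$, so we take $n$ larger than such a constant.

## 4 Basic Model: Sufficient Inventory

Define the loss per period $g_i(p)=r_i^*-p\mu_i(p)$, with $g_i(p_\infty)=r_i^*$. Define the total loss $G_i^\pi=nr_i^*-R_i^\pi$, which is at least $\Delta_i^\pi$. Let $\log^*n=\min\{j:L_j=1\}$.

### 4.1 The Iterated Logarithm up to the Critical Inventory

Let $\hat\imath(u)$ be a maximum-likelihood hypothesis after $u$ periods have elapsed.

**Lemma 1.** *There is a constant $K\ge1$ with the following property. If a policy uses only prices in $\mathcal P_0$ during the first $u<\sigma n$ periods, then $\mathbb P_i(\hat\imath(u)\ne i)\le ke^{-2u/K}$.*

Under a critical hypothesis, the optimal price causes a stockout with constant probability. Our policy therefore sells slightly more slowly than the optimal rate. It widens this safety margin whenever it revises its estimate or the margin runs out. Both kinds of correction advance a single counter, the *level*, so they share one budget of price changes.

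**Heuristic $h(M)$.** If $M\ge\log^*n$, replace $M$ by $\log^*n-1$. This changes $L_M$ by a factor of at most $e$. Put $a_j=L_{M+1-j}$, so that

$$a_1=L_M>1,\qquad a_{j+1}=e^{a_j}\ge e\,a_j,\qquad a_M=\log n,\qquad a_{M+1}=n .$$

Checkpoint $j\le M$ occurs after $u_j=\lceil Ka_j\rceil$ periods. The *level-$j$ price* of hypothesis $l$ is $p_l(\sigma-2\sqrt{a_j/n})$ if $l$ is critical, and $p_l^D$ otherwise.

*Learning stage.* Start at any price in $\mathcal P_0$. At checkpoint 1, enter level 1 and post the level-1 price of $\hat\imath(u_1)$. At checkpoint $j\ge2$, if the estimate differs from the previous one, enter level $j$ and post the level-$j$ price of $\hat\imath(u_j)$. Otherwise keep the price and the level.

*Selling stage.* Let $l=\hat\imath(u_M)$ be the final estimate. If $l$ is slack, keep the price. If $l$ is critical, write the current price as $p_l(\sigma-w)$ and monitor the buffer $B_t=S_t-(\sigma-w)t$. When $B_t<0$, an *alarm* occurs at the current level $j$. Set $w'=w+2\sqrt{a_{j+1}/t}$. If $j<M$ and $w'\le\eta$, enter level $j+1$ and post $p_l(\sigma-w')$. Otherwise *freeze* the price until the end.

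Every price change raises the level, so there are at most $M$ changes.

**Theorem 1.** *If $b=0$, then $\Delta^*(n,m)\le CL_m$ for all $n$ and $m$. If (A4) also holds, then $1+\Delta^*(n,m)\ge cL_m$.*

The lower bound rests on the next lemma. Under (A4), there is $\delta>0$ such that $\max_i g_i(p)\ge\delta$ for every price, including $p_\infty$. There is also $\theta\ge1$ such that, for any deterministic policy, a history of $u$ periods that is possible under one hypothesis has probability at least $e^{-\theta u}$ under each. Let $T_j$ be the total length of the first $j$ phases, with $T_0=0$, and with $T_j=n$ if there are fewer than $j$ phases.

**Lemma 2.** *Assume (A4). For a deterministic policy with at most $m$ changes, let $G=\max_iG_i^\pi$ and $A=1+\log(1+\theta G/\delta)$. Then $L_m\le e^A$, and almost surely*

$$\theta T_j+A\ge L_{m+1-j},\qquad j=0,\dots,m+1 .$$

*Proof of Theorem 1.* Fix a hypothesis $i$ that is not binding. We show that

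$$G_i^{h(M)}\le CL_M. \tag{2}$$

By Lemma 1, $\mathbb P_i(\hat\imath(u_j)\ne i)\le ka_{j+1}^{-2}$. At most $Ca_{j+1}$ periods pass between checkpoint $j$ and the next checkpoint or the end. The expected number of periods with a wrong current estimate is therefore at most

$$\sum_{j=1}^M Ca_{j+1}\,\mathbb P_i(\hat\imath(u_j)\ne i)\le C. \tag{3}$$

Each period loses at most $r_i^*$, so these periods and the first $u_1$ periods together lose at most $Ca_1$. It remains to treat periods with a correct estimate. No stockout occurs during learning, because $u_M=O(\log n)$.

Suppose $i$ is slack. A correct estimate then loses nothing unless stock runs out. A stockout requires at least $\sigma n-u_M$ sales at rate $x_i^*<\sigma$, which has probability at most $e^{-cn}$. The resulting expected loss is bounded.

Suppose $i$ is critical, and consider the selling stage with a correct final estimate. If this stage begins at level $j$, its initial buffer is at least

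$$2\sqrt{a_j/n}\,(n-u_M)-u_M\ \ge\ \sqrt{a_jn}.$$

At an alarm the buffer is at least $-1$. If the alarm leads to level $j$ in period $t$, the new buffer is at least $2\sqrt{a_jt}-1\ge\sqrt{a_jt}$. While the buffer is nonnegative, stock is available, and the increments $\sigma-w-D_t$ of the buffer are centered and lie in an interval of length one. Hoeffding's maximal inequality gives

$$\mathbb P_i\big(\hat\imath(u_M)=i\text{ and an alarm occurs at level }j\big)\le e^{-2a_j}=a_{j+1}^{-2}. \tag{4}$$

If level $j$ is entered in period $t$ with a correct estimate, in either stage, its margin satisfies

$$w\sqrt t\le2\sum_{l\le j}\sqrt{a_l}\le6\sqrt{a_j}. \tag{5}$$

Since $r_i'(\sigma)=0$, the loss at this level before any freeze is at most $Cw^2t\le Ca_j$. For $j\ge2$, such an entry requires a wrong estimate at checkpoint $j-1$ or an alarm at level $j-1$. It therefore has probability at most $(k+1)a_j^{-2}$. The expected loss over all levels is at most $Ca_1+C\sum_j a_j^{-1}\le Ca_1$.

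A freeze at level $j$ leaves $t\le Ca_{j+1}$ periods. For $j=M$ this holds because $a_{M+1}=n$. For $j<M$ it follows from $\eta<w'\le6\sqrt{a_{j+1}/t}$, obtained as in (5). By (4), freezes cost at most $C\sum_j a_{j+1}^{-1}\le C$. This proves (2), and taking $M=m$ gives the upper bound.

Taking $M=\log^*n$ in (2) shows that $\tilde R_i\ge nr_i^*-C$. Hence every policy satisfies

$$\Delta_i^\pi\ge G_i^\pi-C. \tag{6}$$

Lemma 2 gives $L_m\le e(1+\theta G/\delta)\le C(1+\Delta^\pi)$, which is the lower bound. □

### 4.2 The Exact Cost of Limited Experimentation

Let $\mathrm{kl}$ denote the Bernoulli Kullback–Leibler divergence. Define

$$I_{ij}(p)=y\,\mathrm{kl}(\varphi_i(p),\varphi_j(p)),\qquad I_i(p)=\min_{j\ne i}I_{ij}(p),\qquad F(p)=\sum_i q_i\frac{g_i(p)}{I_i(p)},$$

with $F(p)=\infty$ if $p$ is not discriminative.

**Theorem 2.** *Assume (A4). Suppose that all hypotheses are slack and that the maximizers $p_i^*$ are unique and distinct. Then $C^*=\min_pF(p)$ is attained and positive, and for all $n$ and $m$,*

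$$C^*L_m-C\ \le\ \Delta^*(n,m)\ \le\ C^*L_m+C\sqrt{L_m}.$$

*Suppose also that, at some minimizer $p^\circ$, each minimum $I_i(p^\circ)$ is attained by a single $j$, as is always the case for $k=2$. Then*

$$|\Delta^*(n,m)-C^*L_m|\le C .$$

The policy is $h(m)$, started at $p^\circ$, with its first checkpoint replaced by a sequential test. Neither $C^*$ nor the best opening price $p^\circ$ depends on $m$.

## 5 Extended Model: Scarce Inventory

### 5.1 Regret as a Tracking Error

Fix a binding hypothesis $i$. Let $Z_t=S_t/t$ be the rate that would exactly clear the remaining stock. Let $\tau$ be the largest $t\in\{1,\dots,n\}$ with $|Z_t-\sigma|>\eta$, or $0$ if there is none. Since $t$ decreases over time, $\tau$ is a first exit time. Define the tracking error

$$\widehat Q=\sum_{t>\tau}(x_t-Z_t)^2,\qquad Q=\mathbb E_i\widehat Q .$$

**Lemma 3.** *For every policy and every binding $i$,*

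$$\mathbb E_i\tau\le C(1+Q)\qquad\text{and}\qquad cQ-C\le\Delta_i^\pi\le CQ+C .$$

The additive error is a constant, although the clairvoyant's revenue is of order $\log n$ below the fluid bound. This precision lets us resolve regrets smaller than $\log n$. The next lemma limits how well a policy with few prices can track $Z_t$.

**Lemma 4.** *Let $i$ be binding and $d\ge2$. Suppose a deterministic policy always has at most $d$ phases, of which at most $d-1$ have a price in $N_i$. Then $1+Q\ge c\,\Psi_d(n)$.*

We use the expansion $\Psi_d(n)=\sum_{r\ge2}(\log n)^r/(r!\,d^{r-1})$. It shows that $\Psi_d$ decreases in $d$ and that, for any fixed $c_1>0$,

$$\frac{\log^2n}{2d}\le\Psi_d(n)\le d\,n^{1/d},\qquad\qquad \Psi_d(n)\le C\,\frac{\log^2n}{d}\quad\text{if }d\ge c_1\log n. \tag{7}$$

### 5.2 The Value of Each Price Change

**Heuristic $h'$.** Reduce $m$ to $\lfloor\log^2n\rfloor$ if it is larger. Let $d=m+2$ if $b=1$, and $d=m+1$ if $b\ge2$. Set

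$$(M,d')=\begin{cases}(1,\ d), & m\le\log n,\\ (\lfloor m/2\rfloor,\ \lceil m/2\rceil+2), & m>\log n.\end{cases}$$

Run $h(M)$, starting at the fluid price of a binding hypothesis. If the final estimate $l$ is binding, use the following selling stage. Let $\rho=n^{1/d'}$ and $t_j=\lfloor n\rho^{-j}\rfloor$. In each period $t\in\{t_1,\dots,t_{d'-2}\}$, post $p_l(Z_t)$ provided $|Z_t-\sigma|\le\eta$. At all other times keep the price.

These updates come after the learning stage, because $n-t_1\ge cn/\log n>u_M$. If the final estimate is not binding, there are at most $M\le m$ changes. If it is binding, there are at most $M+d'-2$. This number equals $m$ except when $b=1$ and $m\le\log n$. In that case the single checkpoint leaves the opening price unchanged, so there are at most $d'-2=m$ changes.

**Theorem 3.** *Let $d=m+2$ if $b=1$, and $d=m+1$ if $b\ge2$. For all $n$ and $m$,*

$$c\,(1+\Psi_d(n))\ \le\ 1+\Delta^*(n,m)\ \le\ C\,(1+\Psi_d(n)).$$

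*Proof.* For the lower bound, take a deterministic policy with at most $m+1$ phases. If $b=1$, Lemma 4 applies to the binding hypothesis with $d=m+2$. If $b\ge2$, the sets $N_i$ are disjoint, so the opening price lies outside $N_i$ for some binding $i$. Lemma 4 then applies to that $i$ with $d=m+1$. In both cases, Lemma 3 and $\Delta^\pi\ge q_i\Delta_i^\pi$ give the bound.

For the upper bound, (7) allows us to assume $m\le\log^2n$. It also gives

$$L_M+\Psi_{d'}(n)\le C(1+\Psi_d(n)). \tag{8}$$

Indeed, if $m\le\log n$, then $d'=d$ and $L_M=\log n\le C\Psi_d(n)$. Otherwise $L_M=1$ and $d'\ge d/2\ge\frac12\log n$.

The proof of (2) made no use of the policy's behavior after a wrong final estimate. So $\Delta_i^{h'}\le CL_M$ for every non-binding $i$. For binding $i$, by Lemma 3 and (8), it suffices to prove $Q\le C(L_M+\Psi_{d'}(n))$.

Each term of $\widehat Q$ is at most one. By (3), the first $u_1$ periods and the periods with a wrong estimate contribute at most $CL_M$. In the other learning periods, $x_t=\sigma$ and $|Z_t-\sigma|\le Cu_M/n$, so these contribute $O(1)$.

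It remains to treat the selling stage on the event $\mathcal E=\{\hat\imath(u_M)=i\}$. For $0\le j<d'-2$, let block $j$ consist of the selling periods with $t_{j+1}<t\le t_j$. Let block $d'-2$ consist of those with $t\le t_{d'-2}$. For $t$ in block $j\ge1$, on $\mathcal E\cap\{t>\tau\}$,

$$t(Z_t-x_t)=\sum_{v=t+1}^{t_j}\big(Z_{t_j}-\mathbf 1\{U_v\le Z_{t_j}\}\big).$$

Given a history before period $t_j$ with $|Z_{t_j}-\sigma|\le\eta$, the right side has second moment at most $t_j-t$.

In block 0 the rate is $\sigma$, and learning adds an initial offset of size at most $u_M+1$. The second moment is then at most $(u_M+1)^2+n-t$. The extra term is at most $n-t$ when $t\le n/2$, and it contributes $O(u_M^2/n)$ to $Q$ over all $t>n/2$. Up to $O(1)$ in total, period $t$ in block $j$ thus contributes at most

$$\min\{1,\ 2(t_j-t)/t^2\}.$$

For integers $1\le t<t_j$ we have $(t_j-t)/t^2\le8\int_t^{t+1}(t_j-v)v^{-2}\,dv$. With $\alpha=n\rho^{-j}$, a block other than the last therefore contributes at most

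$$16\int_{\alpha/\rho}^{\alpha}\frac{\alpha-v}{v^2}\,dv=16(\rho-1-\log\rho)=\frac{16\,\Psi_{d'}(n)}{d'}.$$

Since $t_{d'-2}\le\rho^2$, the last block contributes at most

$$\sum_{t\ge1}\min\{1,2\rho^2/t^2\}\le C\rho\le C(1+\Psi_{d'}(n)),$$

where we used $\rho\le2(\rho-\log\rho)$. Summing over the blocks completes the proof. □

**Corollary.** *Let $m$ depend on $n$, and let $n\to\infty$. If $b=0$ and (A4) holds, the optimal regret stays bounded if and only if $m\ge\log^*n-O(1)$. If $b\ge1$, it stays bounded if and only if $m=\Omega(\log^2n)$.*

*Proof.* $L_m$ is bounded exactly when $\log^*n-m$ is bounded above. By (7), $\Psi_d(n)$ is bounded exactly when $d=\Omega(\log^2n)$. Apply Theorems 1 and 3. □

The proof of Theorem 3 also shows that a seller who is told a binding hypothesis in advance faces the rate $1+\Psi_{m+2}(n)$. In terms of rates, demand uncertainty thus costs nothing when $b=1$ and exactly one price change when $b\ge2$.

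## 6 An Example

Take $y=1$, $\mathcal P=[0.1,0.7]$, $\varphi_1(p)=1-p$ and $\varphi_2(p)=0.8-p$. Then $x_1^*=0.5$ and $x_2^*=0.4$, and (A1)–(A4) hold for every $\sigma>0.3$. The table gives the exact order of the optimal regret.

| Stock per period | $m=1$ | $m=2$ | $m=3$ | Changes needed for bounded regret |
|---|---|---|---|---|
| $\sigma\ge0.5$ | $\log n$ | $\log\log n$ | $\log\log\log n$ | $\log^*n-O(1)$ |
| $0.4\le\sigma<0.5$ | $n^{1/3}$ | $n^{1/4}$ | $n^{1/5}$ | $\Theta(\log^2n)$ |
| $0.3<\sigma<0.4$ | $n^{1/2}$ | $n^{1/3}$ | $n^{1/4}$ | $\Theta(\log^2n)$ |

For $\sigma\le0.5$, the bound of SWW is $O(\sqrt n)$ for every $m$. For $\sigma>0.5$, Theorem 2 gives $\Delta^*(n,m)=C^*L_m+O(1)$ with

$$C^*=\min_{p\in\mathcal P}\left[\frac{q_1(p-0.5)^2}{\mathrm{kl}(1-p,\,0.8-p)}+\frac{q_2(p-0.4)^2}{\mathrm{kl}(0.8-p,\,1-p)}\right].$$

## 7 Conclusion

The iterated-logarithm law extends to limited inventory precisely when no hypothesis makes stock strictly scarce. Under scarcity, the dominant cost is that of tracking the remaining stock, and (1) gives its order for every budget of price changes. Our constants depend on $\sigma$. We have not determined the transition between the regimes when $\sigma$ approaches some $x_i^*$ as $n$ grows.

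## Appendix

**Proof of Lemma 1.** Fix $j\ne i$. Under hypothesis $i$ and given the past, the square root of the one-period likelihood ratio of $j$ to $i$ has mean

$$1-y+y\Big(\sqrt{\varphi_i\varphi_j}+\sqrt{(1-\varphi_i)(1-\varphi_j)}\Big)\le1-\frac y4(\varphi_i-\varphi_j)^2,$$

evaluated at the current price. On $\mathcal P_0$ this is at most $e^{-2/K}$ for a suitable $K\ge1$. By iterated conditioning and Markov's inequality, the $u$-period ratio is at least one with probability at most $e^{-2u/K}$. Sum over $j$. □

**Proof of Lemma 2.** We use downward induction on $j$. The case $j=m+1$ holds because $T_{m+1}=n$. Suppose the claim holds for $j+1$, and take a possible history of $u$ periods on which $T_j=u$. If $u=n$, there is nothing to prove.

Otherwise the history determines the next price $p$. Choose $i$ with $g_i(p)\ge\delta$. Every period of the next phase loses at least $\delta$ under $i$, with or without stock. Hence

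$$G\ge e^{-\theta u}\,\delta\,\mathbb E_i[T_{j+1}-u\mid\text{history}].$$

Some possible continuation therefore has $T_{j+1}\le u+Ge^{\theta u}/\delta$. The induction hypothesis gives

$$L_{m-j}\le\theta u+A+\frac{\theta G}{\delta}e^{\theta u}\le\Big(A+\frac{\theta G}\delta\Big)e^{\theta u}\le e^{A+\theta u}.$$

Taking logarithms and using $A\ge1$ proves the claim for $j$. For $j=0$ the display gives $L_m\le e^A$. □

**Proof of Theorem 2.** If $\varphi_i(p)=\varphi_j(p)$ with $i\ne j$, then $p\ne p_i^*$ by (A3), so $g_i(p)>0$. Hence $F$ is continuous as a map into $[0,\infty]$. It attains its minimum at a discriminative price $p^\circ$, and the minimum is positive by (A4).

Write $L=L_m$. For bounded $L$ the claims follow from Theorem 1. We may thus assume that $L$ is large, so that $m<\log^*n$ and $L_{m-1}=e^L$.

*Upper bound.* Add $p^\circ$ to $\mathcal P_0$, and run $h(m)$ from $p^\circ$. Move the first checkpoint to the first elapsed time $T$ at which one hypothesis leads all others in log-likelihood by at least $a_1=L$. Set $T=u_1$ if this has not happened by then.

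Under $i$, each likelihood ratio of $j$ to $i$ is a nonnegative martingale with mean one. The maximal inequality and Lemma 1 give

$$\mathbb P_i(\hat\imath(T)\ne i)\le ke^{-L}+ke^{-2L}\le 2k/a_2 .$$

So the sum in (3) remains bounded. The slack case of Theorem 1 then gives $G_i\le g_i(p^\circ)\,\mathbb E_iT+C$.

Let $\Lambda_j(u)$ be the log-likelihood ratio of $i$ to $j$ after $u$ periods at price $p^\circ$. It is a random walk with bounded increments and drift $I_{ij}(p^\circ)$. Let $j^*\ne i$ minimize this drift. Since $\min_{j\ne i}\Lambda_j(T-1)<L$, Wald's identity yields

$$I_i(p^\circ)\,\mathbb E_iT=\mathbb E_i\Lambda_{j^*}(T)\le L+C+\sum_{j\ne i,j^*}\mathbb E_i\max_{0\le u\le u_1}\big(\Lambda_{j^*}(u)-\Lambda_j(u)\big).$$

Each difference has nonpositive drift, so Doob's inequality bounds its expected maximum by $C\sqrt L$. If $j^*$ is unique, each drift is negative. The expected maximum is then at most $\sum_u\mathbb E_i(\Lambda_{j^*}(u)-\Lambda_j(u))^+$, which is finite by Hoeffding's inequality. Averaging over $i$ gives both upper bounds.

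*Lower bound.* It suffices to consider a deterministic policy with $\Delta^\pi\le C^*L$. By (6), $G\le CL$. Lemma 2 then shows that $T_2\ge2H$ almost surely, where $H=\lfloor e^L/(4\theta)\rfloor$.

Choose a constant $\delta'>0$ so that the sets $O_i=\{p:g_i(p)<\delta'\}$ are disjoint, exclude $p_\infty$, and satisfy $I_i\ge c$ on $O_i$. This is possible by compactness, (A3), and the uniqueness and distinctness of the maximizers. Let $p$ be the opening price, let $T=\min\{T_1,H\}$, and put

$$\alpha=\max\Big\{e^{-L},\ \max_j\mathbb P_j(T_1\le H,\ \text{second price}\notin O_j)\Big\}.$$

When $T_1\le H$, the second phase lasts at least $H$ periods. Therefore

$$\sum_iq_iG_i^\pi\ge\sum_iq_ig_i(p)\,\mathbb E_iT+c\alpha e^L-C. \tag{9}$$

In particular, $e^{-L}\le\alpha\le CLe^{-L}$.

Consider $i$ with $g_i(p)\ge e^{-L/2}$, and let $\mathcal E_i=\{T_1\le H,\ \text{second price}\in O_i\}$. We have $\mathbb P_i(T_1>H)\le G/(g_i(p)H)$, so $\mathbb P_i(\mathcal E_i)\ge1-CLe^{-L/2}$. For $j\ne i$, we have $\mathbb P_j(\mathcal E_i)\le\alpha$. The event $\mathcal E_i$ is determined by the first $T$ periods. The chain rule and the data-processing inequality for divergence give

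$$I_{ij}(p)\,\mathbb E_iT\ge\mathbb P_i(\mathcal E_i)\log(1/\alpha)-\log2\ge\log(1/\alpha)-C'$$

for a constant $C'>0$. The right side is positive for large $L$. Hence $p\ne p_\infty$, $I_i(p)>0$, and

$$g_i(p)\,\mathbb E_iT\ge\frac{g_i(p)}{I_i(p)}\big(\log(1/\alpha)-C'\big).$$

If instead $g_i(p)<e^{-L/2}$, then $p\in O_i$ and the right side of this inequality is bounded. The inequality then holds up to an additive constant.

Substitute in (9), use $F(p)\ge C^*$, and write $v=\alpha e^L$. This gives

$$\sum_iq_iG_i^\pi\ge C^*L-C^*\log v+cv-C\ge C^*L-C .$$

Now apply (6). □

**Proof of Lemma 3.** We drop the index $i$.

*Step 1: the exit time.* For $t\ge2$ we have $Z_{t-1}=Z_t+(Z_t-D_t)/(t-1)$. Thus, for $v\ge1$,

$$Z_v-Z_n=\sum_{t>v}\frac{Z_t-x_t}{t-1}+\xi_v,\qquad \xi_v=\sum_{t>v}\frac{x_t-D_t}{t-1}.$$

Note that $\sum_{t>v}(t-1)^{-2}\le2/v$ and $|Z_n-\sigma|\le\eta/3$. If $\tau\ge1$, then at $v=\tau$ one of the two terms on the right exceeds $\eta/3$ in absolute value. If it is the first, Cauchy–Schwarz gives $\tau\le18\widehat Q/\eta^2$. Hence

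$$\tau\le18\widehat Q/\eta^2+\sum_{v\ge1}v\,\mathbf 1\{|\xi_v|>\eta/3\}.$$

The Azuma–Hoeffding inequality gives $\mathbb P(|\xi_v|>\eta/3)\le2e^{-\eta^2v/9}$. So $\mathbb E\tau\le C(1+Q)$.

*Step 2: an approximate value function.* Let $f(z)=r(\min\{z,x^*\})$. This function is concave on $[0,\infty)$, dominates $r$, and equals $r$ for $|z-\sigma|\le4\eta$. On that interval put $\kappa(z)=-\frac12r''(z)z(1-z)$. Take a smooth cutoff $\chi$ with values in $[0,1]$ that equals 1 for $|z-\sigma|\le\eta$ and 0 for $|z-\sigma|\ge2\eta$. Then $\gamma=\chi\kappa$, extended by zero, is $C^2$. Define $W_0=0$ and

$$W_t(z)=tf(z)-\gamma(z)\log t .$$

For a state $Z_t=z$ and a feasible rate $x$, let $Z'$ be the next state, and set

$$\epsilon_t(z,x)=W_t(z)-r(x)-\mathbb E\,W_{t-1}(Z').$$

With $e_t=(1+\log t)^2/t^2$, we claim that

$$\epsilon_t\ge c(x-z)^2\,\mathbf 1\{|z-\sigma|\le\eta\}-Ce_t\quad\text{for all }z, \tag{10}$$

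$$\epsilon_t\le C(x-z)^2+Ce_t\quad\text{if }|z-\sigma|\le\eta. \tag{11}$$

For bounded $t$ these hold by enlarging $C$. So assume $t\ge3$ and $1/(t-1)\le\eta$.

Suppose first that $|z-\sigma|>3\eta$. Then $\gamma(z)=\gamma(Z')=0$, because $|Z'-z|\le\eta$ if $z\le1$, and $Z'\ge z$ if $z>1$. By concavity,

$$r(x)+(t-1)\mathbb Ef(Z')\le f(x)+(t-1)f\Big(\frac{tz-x}{t-1}\Big)\le tf(z),$$

so $\epsilon_t\ge0$.

Suppose now that $|z-\sigma|\le3\eta$. The sale indicator $D$ satisfies

$$\mathbb E(z-D)=z-x,\qquad \mathbb E(z-D)^2=z(1-z)+(x-z)(1-2z).$$

Taylor's theorem gives

$$(t-1)\mathbb Ef(Z')=(t-1)r(z)+r'(z)(z-x)-\frac{\kappa(z)}{t-1}+O\Big(\frac{|x-z|}t+\frac1{t^2}\Big),$$

$$\mathbb E\gamma(Z')=\gamma(z)+O\Big(\frac{|x-z|}t+\frac1{t^2}\Big).$$

Writing $\beta=r(z)+r'(z)(x-z)-r(x)$, we obtain

$$\epsilon_t=\beta+\frac{\kappa(z)-\gamma(z)}{t-1}+O\Big(\frac{|x-z|\log t}{t}+\frac{\log t}{t^2}\Big).$$

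Here $c(x-z)^2\le\beta\le C(x-z)^2$. For $|x-z|\le\eta$ this follows from the bounds on $r''$. For other $x$ it follows because $\beta$ is bounded, is nondecreasing as $x$ moves away from $z$, and $|x-z|\le1$.

The middle term is nonnegative, and it vanishes when $|z-\sigma|\le\eta$. The error term is at most $\beta/2+Ce_t$ in absolute value. This proves (10) and (11).

*Step 3: telescoping.* The series $\sum_te_t$ converges. Summing (10) over all periods gives

$$W_n(Z_n)-R^\pi=\mathbb E\sum_{t=1}^n\epsilon_t(Z_t,x_t)\ge cQ-C. \tag{12}$$

Next sum (11) over $t>\tau$ and discard the later revenue. Since $W_\tau\le r^*\tau$, Step 1 gives

$$W_n(Z_n)-R^\pi\le\mathbb E\sum_{t>\tau}\epsilon_t(Z_t,x_t)+r^*\,\mathbb E\tau\le CQ+C. \tag{13}$$

By (12), $\tilde R\le W_n(Z_n)+C$. The policy with $x_t=Z_t$ for all $t>\tau$ has $Q=0$, so (13) gives $\tilde R\ge W_n(Z_n)-C$. Replacing $W_n(Z_n)$ by $\tilde R$ in (12) and (13) completes the proof. □

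**Proof of Lemma 4.** Call a price *near* if it lies in $N_i$. A period $t>\tau$ whose price is not near contributes at least $\eta^2$ to $\widehat Q$.

Suppose the price in period $T$ is near, with rate $x=\mu_i(p_T)$. For $t\le T$, define the buffer that would result from keeping this price:

$$B_t^T=S_T-\sum_{v=t+1}^T\mathbf 1\{U_v\le x\}-xt .$$

If the price is in fact kept through period $t$ and $t>\tau$, then $Z_t-x_t=B_t^T/t$. The largest atom of a binomial distribution with $v$ trials is at most $C/\sqrt{v+1}$, uniformly over success probabilities in $[\sigma-2\eta,\sigma+2\eta]$. Hence, for $w\ge0$,

$$\mathbb P_i\big(|B_t^T|\le w\ \big|\ \text{history before period }T\big)\le\frac{C(w+1)}{\sqrt{T-t+1}}. \tag{14}$$

This also holds when $T$ is the random first period of a phase, since the event that a phase starts in a given period is determined by the preceding history.

*Few price changes.* Fix $\lambda\ge2$. We bound $\sum_{t=1}^n1/t\ge\log n$ by covering the periods with four classes.

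1. The periods $t\le\lambda$ contribute at most $1+\log\lambda$.
2. The periods $t>\lambda$ with $t\le\tau$, or with a price that is not near, number at most $\tau+\widehat Q/\eta^2$. Each contributes at most $1/\lambda$.
3. The periods $t>\tau$ with $(x_t-Z_t)^2\ge\lambda/t$ contribute at most $\widehat Q/\lambda$.
4. Every other period lies in a near phase and has $|B_t^T|<\sqrt{\lambda t}$, where $T$ is the first period of that phase.

By (14), the conditional expected contribution of one near phase to class 4 is at most

$$\sum_{T/\lambda<t\le T}\frac1t+\sum_{t\le T/\lambda}\frac{C\sqrt{\lambda t}}{t\sqrt T}\le\log\lambda+C .$$

There are at most $d-1$ near phases, and $\mathbb E_i\tau\le C(1+Q)$ by Lemma 3. So there is a constant $C_0>0$ such that, for all $\lambda\ge2$,

$$\log n\le d(\log\lambda+C_0)+\frac{C(1+Q)}{\lambda}.$$

Take $\lambda=e^{-C_0-1}n^{1/d}$. If $\lambda\ge2$, we obtain $1+Q\ge c\,d\,n^{1/d}\ge c\,\Psi_d(n)$.

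*Many price changes.* Otherwise $d>c_1\log n$ for a constant $c_1>0$. By (7), it suffices to prove $1+Q\ge c\log^2n/d$, and we may assume $d\le\log^2n$. Put $\omega=\log n/(4d)$, so that $1/(4\log n)\le\omega\le1/(4c_1)$.

Divide the periods $t>\sqrt n$ into the $2d$ blocks

$$ne^{-(j+1)\omega}<t\le ne^{-j\omega},\qquad j=0,\dots,2d-1 .$$

Block $j$ has $v_j\ge c\,\omega ne^{-j\omega}\ge c\sqrt n/\log n$ periods. Call it *quiet* if the price in its first period $T$ is near and $|B_t^T|\le\varepsilon\sqrt{v_j}$ in at least half of its periods.

Summing (14) over the block and applying Markov's inequality shows that it is quiet with probability at most $C(\varepsilon+v_j^{-1/2})$. Fix $\varepsilon>0$ so that this is at most $1/8$ for large $n$. The expected number of quiet blocks is then at most $d/4$. With probability at least $1/2$, at most $d/2$ blocks are quiet.

The policy changes price fewer than $d$ times, so at least $d$ blocks have a constant price. On the event just described, at least $d/2$ of them are not quiet. If also $\tau\le\sqrt n$, each of these blocks contributes at least $c\,\omega^2$ to $\widehat Q$. This is immediate if its price is not near. If its price is near, the contribution is at least

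$$\frac{v_j}2\cdot\frac{\varepsilon^2v_j}{(ne^{-j\omega})^2}\ge c\,\omega^2 .$$

Thus, with probability at least $1/2$,

$$\widehat Q+\tau\ge\min\{\sqrt n,\ c\,d\,\omega^2\}\ge c\,\frac{\log^2n}{d}.$$

Taking expectations and using $\mathbb E_i\tau\le C(1+Q)$ completes the proof. □

## References

Baum, C. W. and Veeravalli, V. V. (1994). A sequential procedure for multihypothesis testing. *IEEE Transactions on Information Theory*, 40(6).

Chen, Q., Jasin, S., and Duenyas, I. (2016). Real-time dynamic pricing with minimal and flexible price adjustment. *Management Science*, 62(8).

Chernoff, H. (1959). Sequential design of experiments. *Annals of Mathematical Statistics*, 30(3).

Cheung, W. C., Simchi-Levi, D., and Wang, H. (2017). Technical note—Dynamic pricing and demand learning with limited price experimentation. *Operations Research*, 65(6):1722–1731.

Gallego, G. and van Ryzin, G. (1994). Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science*, 40(8):999–1020.

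Garivier, A., Kaufmann, E., and Lattimore, T. (2016). On explore-then-commit strategies. *Advances in Neural Information Processing Systems*, 29.

Harrison, J. M., Keskin, N. B., and Zeevi, A. (2012). Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science*, 58(3):570–586.

Jasin, S. (2014). Reoptimization and self-adjusting price control for network revenue management. *Operations Research*, 62(5):1168–1178.

Perakis, G. and Singhvi, D. (2024). Dynamic pricing with unknown nonparametric demand and limited price changes. *Operations Research*, 72(6).

Reiman, M. I. and Wang, Q. (2008). An asymptotically optimal policy for a quantity-based network revenue management problem. *Mathematics of Operations Research*, 33(2).

Simchi-Levi, D., Wang, H., and Weinstein, A. M. (2014). Dynamic pricing and demand learning with limited price experimentation. Working paper, MIT.

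Simchi-Levi, D., Xu, Y., and Zhao, J. (2019). Blind network revenue management and bandits with knapsacks under limited switches. arXiv:1911.01067.

Vera, A., Banerjee, S., and Gurvich, I. (2021). Online allocation and pricing: Constant regret via Bellman inequalities. *Operations Research*, 69(3).

Wang, Y. and Wang, H. (2020). Constant regret re-solving heuristics for price-based revenue management. arXiv:2009.02861.
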